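# Worst-Case Iteration Counts for Computing Lower Bounds on Basket Option Prices by Constraint Generation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cho, Kim and Lee compute the static-arbitrage lower bound on a basket call with $n$ assets and $m$ calls per asset by repeatedly adding most violated constraints, and they ask for a good set of initial constraints. We show that, for $n\ge4$ and $m$ above an absolute constant, their algorithm started from the whole grid of strikes needs $\Theta(m)^{n-1}$ iterations in the worst case. The examples have unit weights and polynomially bounded data, and they work under every tie-breaking rule. The lower bound extends to every initial set that contains certain $O(nm)$ grid points and is fixed before the prices are known. Each further initial constraint lowers the bound by at most one. The required grid points are present automatically when constraints are retained from solving two particular nearby instances.

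KEYWORDS: Basket option; Static-arbitrage bound; Constraint generation; Iteration complexity; Warm start

## 1 Introduction

A European basket call pays $(\sum_i w_iS_i(T)-K)^+$ at maturity. Calls on the individual assets do not determine its price, but they restrict it. In particular, the basket call is worth at least as much as any portfolio of cash and single-asset calls whose payoff it dominates. The best such estimate is the static-arbitrage lower bound.

Hobson et al. [6] study this bound for two assets, and d'Aspremont and El Ghaoui [3] give relaxations for larger baskets. Peña et al. [13] obtain an exact linear program, in general of exponential size. Cho et al. [2] reduce the number of variables to $nm+1$. For polynomially bounded integer weights and strikes, they separate the exponentially many constraints by dynamic programming, so that the ellipsoid method finds the bound in polynomial time.

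The algorithm they implement, `Lower_Bound`, instead adds most violated constraints to a restricted linear program, in the manner of Kelley [8]. Related methods are used for option bounds in [4, 12] and for multi-marginal transport in [1]. The iteration counts reported in [2] are at most 70. The authors note that an exponential count is not ruled out, and they close by asking how the initial constraints should be chosen.

To our knowledge, the existing lower bounds do not settle either point. The classical bad example for Kelley's method [11, Section 3.3] is not polyhedral and uses unfavorable choices among optimal solutions. The oracle bounds of Klein and Young [10] are polynomial in the dimension. The closest work is that of Zhang and Sandholm [15] on the double oracle algorithm for games. One of their exponential bounds is independent of the initialization, but there every equilibrium has exponential support. Their examples with small support use either partially observable games or adversarial tie-breaking. In the basket problem, $nm+1$ constraints always determine the optimal value and separation is easy. Moreover, the constraints cannot be designed one by one, since every combination of strikes gives a constraint.

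In this paper, we show that `Lower_Bound` can nevertheless be nearly as slow as enumeration. Let $n\ge4$, let $m$ exceed an absolute constant, and start from the whole grid of strikes, which is one of the initial sets tested in [2]. At most $n(m+1)^{n-1}$ constraints remain. We construct instances that need $\lfloor m/C\rfloor^{n-1}$ iterations, where $C$ is an absolute constant. The worst case is therefore $\Theta(m^{n-1})$ for fixed $n$, and exponential in $n$ for a large fixed $m$. All strikes, and the numerators and denominators of all prices, are polynomially bounded.

The construction also limits what an initial set can achieve. Consider any initial set that contains certain $O(nm)$ grid points and is the same for all price vectors in our family. For some vector in the family, its number of off-grid constraints plus the number of iterations is at least $\lfloor m/C\rfloor^{n-1}$. Every set that gives the exact bound at two particular nearby price vectors contains those grid points, so the result applies to warm starts as well.

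Three ingredients are borrowed. Forcing an algorithm to count by geometrically decreasing weights goes back to Klee and Minty [9]. Encoding arithmetic in a linear program with fixed marginals follows the universality theorems of [5, 14]. Packing several equations into the digits of one integer is from Karp [7].

Section 2 states the main result and builds the instances. Section 3 counts the iterations and treats warm starts. Section 4 concludes.

## 2 Construction of Hard Instances

### 2.1 Stating the algorithm and the result

Write $[q]=\{1,\dots,q\}$. Asset $i$ has calls with strikes $K_{ij}$ and prices $c_{ij}$, for $j\in[m]$. We call $c$ *arbitrage-free* if $c_{ij}=\mathsf E[(S_i-K_{ij})^+]$ for some distribution on $\mathbb R^n_+$. In the scenario $s\in\mathbb R^n_+$, a portfolio $(z,y)$ pays
$$h(s)=z+\sum_{i,j}y_{ij}(s_i-K_{ij})^+ .$$
For a set $\mathfrak C$ of scenarios, let $\mathrm{LP}(\mathfrak C,c)$ be the program
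$$
\begin{aligned}
\max_{z,y}\quad & z+\sum_{i,j}c_{ij}y_{ij}\\
\text{s.t.}\quad & h(s)\le (w\cdot s-K)^+\quad\forall s\in\mathfrak C,\qquad \sum_j y_{ij}\le w_i\quad\forall i .
\end{aligned}\tag{1}
$$

Let $\mathfrak C_1$ be the *grid* of scenarios in which every $s_i$ is zero or a strike of asset $i$. Let $\mathfrak B_k$ consist of the scenarios with $w\cdot s=K$ in which this holds for every $i\ne k$. Put $\mathfrak C_0=\mathfrak C_1\cup\mathfrak B_1\cup\dots\cup\mathfrak B_n$. For positive weights, $\mathrm{LP}(\mathfrak C_0,c)$ is equivalent to $\mathrm{LP}(\mathbb R^n_+,c)$ [2, Proposition 1]. We call its value the *exact bound*.

**Algorithm `Lower_Bound`** [2]. Start with $\mathfrak C\subseteq\mathfrak C_0$ and repeat the following iteration.

1. Find an optimal solution of $\mathrm{LP}(\mathfrak C,c)$. Stop if it violates no constraint of $\mathfrak C_0$.
2. From each of $\mathfrak C_1,\mathfrak B_1,\dots,\mathfrak B_n$ that contains a violated scenario, add to $\mathfrak C$ one that maximizes the violation $v(s)=h(s)-(w\cdot s-K)^+$.

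A *run* may resolve ties in either step in any way.

**Proposition 1** *There is an absolute constant $C$ with the following property. Let $n\ge4$, $m\ge2C$, $N=n-1$ and $q=\lfloor m/C\rfloor$. Then there exist*

- *a basket with unit weights, integers $K$ and $0=K_{i1}<\dots<K_{im}$, and a positive integer $Q$, all at most $(nm)^C$;*
- *a set $\mathfrak S\subseteq\mathfrak C_1$ of $O(nm)$ scenarios;*
- *arbitrage-free price vectors $c^u$, $u\in[q]^N$, whose entries are multiples of $1/Q$,*

*such that the following holds for every initial set $\mathfrak C$ with $\mathfrak S\subseteq\mathfrak C\subseteq\mathfrak C_0$.*

*Every program met in a run from $\mathfrak C$ at prices $c^u$ has an optimal solution. Let $I_u$ be the minimum, over these runs, of the number of iterations whose optimal value exceeds the exact bound by at least $1/Q$. Then*
$$
\frac1{q^N}\sum_u I_u\ \ge\ q^{\,n-1}-|\mathfrak C\setminus\mathfrak C_1|. \tag{2}
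$$

The instances satisfy the assumptions under which [2] proves polynomial solvability. The proof is completed in Section 3. Throughout, "polynomially bounded" refers to a fixed polynomial in $n$ and $m$, and constants in $O(\cdot)$ are absolute.

### 2.2 Counting through a tree

We first describe an auxiliary linear program. Put
$$B=Nq,\qquad H=3B,\qquad b_{kj}=B+kq-j+1\quad(k\in[N],\ j\in[q]).$$
Thus $B<b_{kj}\le2B$. Every $b_{k+1,j}$ exceeds every $b_{kj'}$, and $b_{kj}$ decreases in $j$. Let $\rho$ be the power of two in $(8q,16q]$.

The variables are $x_{ij}$ and $g_{ij}$, for $i\in[N]$ and $j\in[q]$. They are subject to the *bounds*
$$x_{ij}\ge0,\qquad 0\le g_{ij}\le H. \tag{3}$$
Abbreviate $r_{ij}=2x_{ij}+2\sum_{l<j}(b_{il}-x_{il})$. For $k\in[N]$ and $p\in[q]^N$, the *cut* $(k,p)$ is the inequality
$$
V(k,p):=b_{kp_k}-x_{kp_k}-\sum_{i<k}r_{ip_i}-\sum_{i>k}g_{ip_i}\le0. \tag{4}
$$
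For a *key* $u\in[q]^N$, the objective to be maximized is $\Phi_u=-Z(x)-Y_u(g)$, where
$$
Z(x)=\sum_{k}\rho^{1-k}\sum_jx_{kj},\qquad Y_u(g)=5q\sum_i\Big(g_{iu_i}-\sum_{j\ne u_i}g_{ij}\Big).
$$
We write $\mathcal X$ for the box $\{0\le x_{ij}\le b_{ij},\ 0\le g_{ij}\le H\}$. On this box, $r_{ij}\ge0$.

Call the cut $(k,p)$ *live* if $p_i=u_i$ for all $i>k$. We identify a live cut with the node $(p_1,\dots,p_k)$ of the complete $q$-ary tree of depth $N$.

Given any set $T$ of cuts, walk down from the root, always moving to the first child that is not in $T$, until there is no such child. Let $\xi=(\xi_1,\dots,\xi_\ell)$ be the node reached. Either $\xi$ is a leaf or all of its children are in $T$. Define
$$
x^*_{kj}=\begin{cases}b_{kj}&\text{if }k\le\ell+1\text{ and }(\xi_1,\dots,\xi_{k-1},j)\in T,\\0&\text{otherwise,}\end{cases}
\qquad
g^*_{ij}=\begin{cases}0&\text{if }j=u_i,\\H&\text{otherwise.}\end{cases}
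$$
Put $\Phi^*_u(T)=\Phi_u(x^*,g^*)$, and let $T_{\rm all}$ be the set of all cuts.

**Lemma 2** *(i) The point $(x^*,g^*)$ lies in $\mathcal X$ and satisfies the cuts in $T$. If $\ell\ge1$, then $\xi$ is its unique most violated cut, and $\Phi_u^*(T)\ge\Phi^*_u(T_{\rm all})+1$.*

*(ii) Suppose that $(x,g)$ violates each bound and each cut in $T$ by at most $\eta\ge0$. Put $\delta_k=\sum_j|x_{kj}-x^*_{kj}|$ and $\gamma=\sum_{i,j}|g_{ij}-g^*_{ij}|$. Then*
$$
\Phi_u(x,g)\le\Phi^*_u(T)-\frac12\sum_k\rho^{1-k}\delta_k-q\gamma+14Nq^2\eta .
$$

**Proof:** (i) At $x^*$ we have $r_{ij}=0$ if $j$ is the first index with $x^*_{ij}=0$, and $r_{ij}>2B$ otherwise. For $i\le\ell$ that first index is $\xi_i$. For $i=\ell+1\le N$ it does not exist.

Hence $V(k,p)<0$ unless the cut is live, $k\le \ell+1$, and $p_i=\xi_i$ for all $i<k$. In that case $V(k,p)$ equals $0$ if the cut is in $T$, and $b_{kp_k}$ if it is not. By the ordering of the $b_{kj}$, the largest violation occurs at $\xi$ alone.

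For $T_{\rm all}$ we have $\ell=0$ and $Z(x^*)=\sum_jb_{1j}$. If $\ell\ge1$ for $T$, then $x^*_{1\xi_1}=0$, so
$$Z(x^*)\le\sum_jb_{1j}-B+\frac{2Bq}{\rho-1}\le\sum_jb_{1j}-1 .$$

(ii) Use the bound on $x_{kj}$ if $x^*_{kj}=0$. Otherwise use the cut $(\xi_1,\dots,\xi_{k-1},j)\in T$, which is tight at $(x^*,g^*)$. In both cases,
$$(x^*_{kj}-x_{kj})^+\le2\sum_{i<k}\delta_i+\gamma+\eta .$$
Since $t=2t^+-|t|$, it follows that
$$\sum_j(x^*_{kj}-x_{kj})\le4q\sum_{i<k}\delta_i+2q(\gamma+\eta)-\delta_k .$$
Multiply by $\rho^{1-k}$ and sum over $k$. As $4q/(\rho-1)\le1/2$, we obtain
$$Z(x^*)-Z(x)\le-\frac12\sum_k\rho^{1-k}\delta_k+4q(\gamma+\eta).$$
Each $g^*_{ij}$ is at the end of $[0,H]$ favored by the objective, so
$$Y_u(g^*)-Y_u(g)\le5q(-\gamma+2Nq\eta).$$
Adding the last two inequalities proves the claim. ■

### 2.3 Encoding arithmetic in strikes

From now on the weights are $1$, and $\Delta(s)=\sum_is_i-K$. Since $K_{i1}=0$, portfolios correspond to functions
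$$\varphi(s)=h(s)-\Delta(s)/2=\sum_i\varphi_i(s_i),$$
where $\varphi_i$ is continuous and piecewise linear with knots at the strikes of asset $i$. Its values at the strikes are arbitrary. The last constraints of (1) say that its final slope is at most $1/2$. The violation becomes
$$v(s)=\varphi(s)-|\Delta(s)|/2 .$$

We choose the strikes so that the relevant scenarios with small $|\Delta|$ express (3) and (4).

**Blocks.** A *block* $\beta$ is a group of strikes $P_\beta+Ut$ of one asset, where $t$ ranges over a set of integer *offsets*. The anchors $P_\beta$ and the integer $U\ge 4$ are fixed below. We use the following blocks.

- Each asset $i\le N$ has three *digit blocks* $F_i,L_i,G_i$, with offsets $0,1,\dots,q$.
- Asset $n$ has the *ruler*, with offsets $0,-1,-1-R$, where $R$ is the power of two in $[Nq,2Nq)$. The price interval between its offsets $-1-R$ and $-1$ is the *long interval*.
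- A *register* of length $l$ has offsets $0$ and $l$. The length is $1$ unless stated otherwise.
- Each asset has one *idle block*, with the single offset $0$. Each gadget below has its own *selector*, which is also a block with a single offset.

Fix a register $e$, and let $\lambda$ be the increase of its asset's function from its lower strike to its upper strike. For a digit block, ruler or register $\beta$ of asset $i$, put
$$\psi_\beta(t)=\varphi_i(P_\beta+Ut)-\varphi_i(P_\beta)-\lambda t .$$
The *value* of a register $a$ of length $l$ is $\langle a\rangle=\psi_a(l)$. In particular, $\langle e\rangle=0$ for every portfolio.

**Gadgets.** A gadget consists of two or three blocks and a selector, all in different assets. It specifies two choices of offsets with the same sum, and the offset of its selector is minus that sum. Placing all other assets at their idle strikes gives two grid scenarios $s,s'$. The anchors will ensure that $\Delta(s)=\Delta(s')=0$. There are two kinds of gadget.

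A *link* joins a block $\beta$, with two chosen offsets $t<t'$, to a register $a$ of length $t'-t$. Its choices are $(t',0)$ and $(t,t'-t)$, so
$$v(s)-v(s')=\psi_\beta(t')-\psi_\beta(t)-\langle a\rangle. \tag{5}$$

An *adder* joins registers $a,a',d$ of lengths $l,l,2l$. Its choices are $(l,l,0)$ and $(0,0,2l)$, so
$$v(s)-v(s')=\langle a\rangle+\langle a'\rangle-\langle d\rangle. \tag{6}$$

In neither kind does a third choice of offsets have the same sum. When both scenarios are tight, a link between registers copies a value and an adder imposes $\langle d\rangle=\langle a\rangle+\langle a'\rangle$. We obtain the following operations. Here $d,f,f'$ are new registers, $d$ has length $2$, and $f$ holds the result.

| Result | Gadgets |
|---|---|
| $a+a'$ | $d=a+a'$, $\ d=f+e$ |
| $a-a'$ | $d=a+e$, $\ d=f+a'$ |
| $a/2$ | $d=a+e$, $\ f'=f$, $\ d=f+f'$ |

The constant $1$ requires one exception to these rules. Take new registers $a_0$ and $o$, and link $\beta=a_0$ both to $e$ and to $o$. Then raise the upper strike of $a_0$ by $1$, and lower the selector strike of the second link by $1$. We continue to define $\langle a_0\rangle$ as the increase across its two strikes minus $\lambda$.

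Now $(\Delta(s),\Delta(s'))$ is $(1,0)$ in the first link and $(0,-1)$ in the second. In place of (5), the two links give
$$v(s)-v(s')=\langle a_0\rangle-\tfrac12,\qquad v(s)-v(s')=\langle a_0\rangle-\langle o\rangle+\tfrac12, \tag{7}$$
respectively. Tightness therefore forces $\langle o\rangle=1$. The register $a_0$ is used nowhere else.

**The computation.** Take $2Nq$ *input* registers, and denote their values by $x_{ij}$ and $g_{ij}$. We add the following gadgets. Whenever a step uses an existing register, it first copies it into a fresh one. No two gadgets then join the same set of blocks.

1. Compute $1,2,\dots,H$ and $NH$ by repeated addition. Compute $Z(x)$ by Horner's rule, with $\log_2\rho$ halvings per level. Starting from $e$, repeatedly apply an adder to two copies of the latest register, to obtain a register of length $R$ and value $0$.

2. Compute the right-hand sides of
$$
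\psi_{F_i}(j)=H-r_{ij},\qquad\psi_{L_i}(j)=H+b_{ij}-x_{ij},\qquad\psi_{G_i}(j)=H-g_{ij}\qquad(j\in[q]),\tag{8}
$$
using running sums for the $r_{ij}$. Impose (8) by linking each pair of consecutive offsets to a register holding the required increment. Recall that $\psi_\beta(0)=0$.

3. Link the ruler to registers of values $NH$ and $0$, with lengths $1$ and $R$, to impose
$$\psi_{\rm ruler}(-1)=\psi_{\rm ruler}(-1-R)=-NH. \tag{9}$$

4. Compute the residuals $-x_{ij}$, $-g_{ij}$ and $g_{ij}-H$ of the bounds (3). Link each residual register $\beta$ to a copy of $e$. The first scenario $s$ of this link is called a *test*.

Altogether there are $O(Nq)$ registers and selectors. Assign them to assets one at a time, in the order of the computation. Each has to avoid at most three assets, namely those of the earlier blocks with which it shares a gadget. Choose a permitted asset holding the fewest registers and selectors. Since $n\ge4$, each asset receives at most $O(Nq)/(n-3)+1=O(q)$ of them.

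**The cuts.** For $k\in[N]$ and $p\in\{0,\dots,q\}^N$, define a scenario $s(k,p)$ as follows. Asset $i\le N$ is at offset $p_i$ of $F_i$, $L_i$ or $G_i$, according as $i<k$, $i=k$ or $i>k$. Asset $n$ is at $P_{\rm ruler}-U\sum_ip_i$, which lies in the long interval unless $p=0$. The anchors will ensure that $\Delta(s(k,p))=0$. As the offsets sum to zero,
$$
v(s(k,p))-v(s(k,0))=\sum_{i<k}\psi_{F_i}(p_i)+\psi_{L_k}(p_k)+\sum_{i>k}\psi_{G_i}(p_i)+\psi_{\rm ruler}\Big(-\sum_ip_i\Big).\tag{10}
$$
For $p\in[q]^N$ we call $s(k,p)$ a *cut scenario*.

Let $\mathfrak E$ consist of the $N$ scenarios $s(k,0)$ and all gadget scenarios other than the tests. Let $\mathfrak S$ consist of $\mathfrak E$ and the tests. Then $\mathfrak S\subseteq\mathfrak C_1$ and $|\mathfrak S|=O(Nq)$.

**The anchors.** Give the ruler the number $0$ and the registers the numbers $1,2,\dots$. Assign signatures $\sigma\in\mathbb Z^9$ by
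$$
\begin{aligned}
\sigma(F_i)&=(1,\ i,\ 0,\ 1,\ i;\ \ 0,0,0,0),\\
\sigma(L_i)&=(1,\ i,\ 1,\ 1-i,\ -i(i-1)/2;\ \ 0,0,0,0),\\
\sigma(G_i)&=(1,\ i,\ 0,\ 0,\ 0;\ \ 0,0,0,0),\\
\sigma(\text{block number }j)&=(0,0,0,0,0;\ \ 1,j,j^2,j^3).
\end{aligned}
$$
Idle blocks have signature $0$. The blocks of every $s(k,p)$ have total signature
$$\tau=(N,\ N(N+1)/2,\ 1,\ 0,\ 0;\ \ 1,0,0,0).$$
Give each selector the signature that makes its gadget total $\tau$ as well.

The non-selector blocks of a gadget are determined by their total signature, among all sets of digit blocks and numbered blocks. Indeed, coordinates 1 and 6 count the two types. There is at most one digit block, and its signature identifies it. There are at most three numbered blocks, and three power sums identify them by Newton's identities. In particular, different selectors have different signatures. Their first coordinate is at least $N-1\ge2$, so all blocks of any one asset have different signatures.

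Let $D$ be $10n$ times the largest of the following numbers: the absolute entries of $\tau$ and of all signatures, and the distances between a block's anchor and its strikes. Set
$$P_\beta=D^{10}+\sum_{l=1}^9\sigma_l(\beta)D^l,\qquad K=nD^{10}+\sum_{l=1}^9\tau_lD^l .$$
This gives the values of $\Delta$ promised above. Distinct anchors of one asset differ by at least $D$, so its blocks are well separated.

A price of an asset is *active* if it is a strike in a block or, for asset $n$, a point of the long interval. Finally, we add *passive* strikes: zero, and both integer neighbors of each active strike, except those inside the long interval. Each asset now has $O(q)$ strikes, which is at most $m$ for a suitable $C$. Append consecutive passive strikes at the top until there are exactly $m$.

No strike lies strictly inside the long interval. A cut scenario has $1<\sum_ip_i\le R$, so its last coordinate is not a strike. Consequently,
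$$\text{cut scenarios belong to }\mathfrak B_n\text{ and to none of }\mathfrak C_1,\mathfrak B_1,\dots,\mathfrak B_{n-1}. \tag{11}$$

**Lemma 3** *If $s\in\mathfrak C_0$ has only active coordinates and $|\Delta(s)|<U$, then $s$ is a gadget scenario or one of the $s(k,p)$.*

**Proof:** The scenario uses one block from each asset. Suppose that their total signature differs from $\tau$. All entries of the difference are smaller than $D$ in absolute value, so the sum of the anchors differs from $K$ by a nonzero multiple of $D$. Then $|\Delta(s)|\ge D-D/10\ge U$, a contradiction. The total is therefore $\tau$.

All first coordinates are nonnegative, and $2(N-1)>N$. Hence at most one selector is used. If there is one, the other non-idle blocks are those of its gadget, as shown above.

If there is none, then assets $1,\dots,N$ use digit blocks and asset $n$ uses the ruler. Exactly one block is of type $L$, say $L_k$. There are $k-1$ blocks of type $F$, with distinct indices summing to $k(k-1)/2$. They must be $F_1,\dots,F_{k-1}$.

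It remains to determine the offsets. In the two exceptional links, the unlisted choices have $|\Delta|\in\{U,U+1\}$. In all other cases $\Delta(s)$ is a multiple of $U$ if $s\in\mathfrak C_1$, and is zero if $s\notin\mathfrak C_1$. So the offsets sum to zero, and only the listed scenarios remain. ■

The next lemma fixes $U$ and relates portfolios to the auxiliary program. For a portfolio, write $\nu=(v(s))_{s\in\mathfrak E}$, and let $\widehat Z$ be the value of the register that computes $Z(x)$.

**Lemma 4** *There are polynomially bounded integers $E$ and $U$ with the following properties.*

*(i) Each of the following is a fixed linear form in $\nu$, with coefficients at most $E$ in absolute value:*

- *$\widehat Z-Z(x)$;*
- *the violation of a test minus the residual of its bound;*
- *$v(s(k,p))-V(k,p)$, for $p\in[q]^N$.*

*(ii) For every $(x,g,\nu)$ there is a portfolio, depending affinely on $(x,g,\nu)$, that has these inputs and these violations on $\mathfrak E$ and satisfies the slope constraints. If $\nu=0$ and $(x,g)\in\mathcal X$, it has $v(s)<0$ for every $s\in\mathfrak C_0\setminus\mathfrak S$ that is not a cut scenario.*

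**Proof:** (i) By (5)–(7), each operation returns its intended result plus a linear form in $\nu$ with coefficients $O(1)$. It passes on the error of each operand with a factor of absolute value at most $1$.

Unfold any computed quantity into an expression tree, repeating shared subexpressions. The tree has polynomial size. Indeed, the constants need size $O(NH)$, and the register of length $R$ needs size $O(R)$. The remaining quantities are running sums of inputs and constants, with halvings in the case of $Z$, or combinations of $O(1)$ such sums. All error coefficients are therefore polynomially bounded.

Summing increments shows that (8) and (9) hold up to errors of the same kind. Since $\psi_{\rm ruler}$ is affine on the long interval, it equals $-NH$ there up to such an error. Substitution in (10) gives $V(k,p)$, and (5) gives the statement about tests.

(ii) Assign the function value $0$ to both strikes of $e$, so that $\lambda=0$. Also assign $0$ to all idle strikes and to offset $0$ of all registers, the ruler and the digit blocks, except that offset $0$ of $L_k$ receives $\nu_{s(k,0)}$. Give the inputs their prescribed values.

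Now follow the computation, using $\nu_s-\nu_{s'}$ as the left-hand side of (5)–(7) in every gadget that contains no test. The relations of each operation determine its new registers uniquely. The links in steps 2 and 3 determine the digit blocks and the ruler, one strike at a time. Finally, choose the function value at each selector so that $v(s')=\nu_{s'}$. All prescribed violations are then attained.

These values are affine in $(x,g,\nu)$ and do not depend on $U$ or $D$. For $\nu=0$ and $(x,g)\in\mathcal X$, their absolute values are at most a polynomially bounded integer $\Gamma\ge1$. Set $U=2n\Gamma+2$. Give every passive strike the value $-n\Gamma$, and make all final slopes zero.

Let $\nu=0$, $(x,g)\in\mathcal X$ and $s\in\mathfrak C_0\setminus\mathfrak S$. The coordinates of $s$ are integers, and $\varphi_i=-n\Gamma$ at every integer that is not active. If $s$ has such a coordinate, then $v(s)\le(n-1)\Gamma-n\Gamma<0$. If all coordinates are active and $|\Delta(s)|\ge U$, then $v(s)\le n\Gamma-U/2<0$.

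By Lemma 3, what remains is $s=s(k,p)$ with $p\ne0$. If this is not a cut scenario, some $p_i$ is zero. Then (8)–(10) give $v(s)\le(N-1)H+2B-NH<0$. ■

With this choice of $U$, the number $D$, the strikes and $K$ are polynomially bounded.

### 2.4 Choosing the prices

Let $\Lambda\ge1+E+14Nq^2E$ be a polynomially bounded integer, where we take $E\ge1$. For a key $u$, consider
$$J_u=\Lambda\sum_{s\in\mathfrak E}v(s)-\widehat Z-Y_u(g).$$
Expanding the definitions gives
$$J_u=\sum_{i,j}\omega^u_{ij}\,\varphi_i(K_{ij})+\text{constant}$$
with integer coefficients $\omega^u_{ij}$.

A register value is made of differences within single assets. Hence $\sum_j\omega^u_{ij}=Q:=\Lambda|\mathfrak E|$ for every $i$. The last two terms of $J_u$ affect only register strikes, and change each coefficient by at most $1+5Nq^2\le\Lambda$. Every register strike occurs in a scenario of $\mathfrak E$. It follows that $\omega^u_{ij}\ge0$.

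Let $c^u$ be the call prices when the assets are independent and $S_i=K_{ij}$ with probability $\omega^u_{ij}/Q$. These prices are arbitrage-free multiples of $1/Q$. The objective of (1) is then $J_u/Q$ plus a constant that does not depend on the portfolio.

**Lemma 5** *Let $\mathfrak S\subseteq\mathfrak C\subseteq\mathfrak C_0$, and let $T$ be the set of cuts whose scenarios lie in $\mathfrak C$. The maximum of $J_u$ over the feasible set of $\mathrm{LP}(\mathfrak C,c^u)$ is attained and equals $\Phi^*_u(T)$. Every optimal portfolio has inputs $(x^*,g^*)$ and satisfies $v(s(k,p))=V(k,p)$ for all cuts.*

**Proof:** By Lemmas 2(i) and 4, the portfolio associated with $(x^*,g^*,0)$ is feasible and has $J_u=\Phi^*_u(T)$.

Any feasible portfolio has $\nu\le0$. Put $\varepsilon=-\sum_s\nu_s$. By Lemma 4(i), its inputs violate the bounds and the cuts in $T$ by at most $E\varepsilon$, and $|\widehat Z-Z(x)|\le E\varepsilon$. Lemma 2(ii) now yields
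$$
J_u\le-\Lambda\varepsilon+E\varepsilon+\Phi_u(x,g)\le\Phi^*_u(T)-\varepsilon-\frac12\sum_k\rho^{1-k}\delta_k-q\gamma .
$$
Optimality thus forces $\nu=0$ and $(x,g)=(x^*,g^*)$. The last assertion follows from Lemma 4(i). ■

An optimal portfolio need not be unique, and it may violate many other scenarios. Lemma 5 shows that adding those scenarios changes neither the optimal value nor the violations of the cuts.

## 3 Iteration Counts

**Fixed initial sets.** We can now prove the main result.

**Proof of Proposition 1:** Fix a key $u$ and a run. By Lemma 5, every program in the run has an optimal solution. At each iteration let $T$ be the current set of cuts, with $\xi$ and $\ell$ as in Section 2.2. Call a leaf *covered* if it or one of its ancestors is a live cut in $T$.

As long as some leaf is uncovered, some node of depth one is missing from $T$, so $\ell\ge1$. By Lemmas 2 and 5, the current value then exceeds the exact bound by at least $1/Q$, and the algorithm does not stop.

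By (11), such an iteration adds at most one cut scenario. If it adds one, that scenario is most violated in $\mathfrak B_n$, and hence among the cut scenarios. It must therefore be $\xi$. Either $\xi$ is a leaf or all its children are already in $T$. So the iteration covers at most one new leaf, and $I_u$ is at least the number of leaves that are initially uncovered.

Now choose $u$ uniformly at random. An initial cut $(k,p)$ is live with probability $q^{-(N-k)}$, and it then covers $q^{N-k}$ leaves. On average it covers exactly one leaf. By (11), there are at most $|\mathfrak C\setminus\mathfrak C_1|$ initial cuts. The tree has $q^N$ leaves, and (2) follows. ■

**Corollary 6** *Let $n\ge4$ and $m\ge2C$. Over instances with positive integer weights and nonnegative integer strikes at most $(nm)^C$, and with arbitrage-free prices, the worst-case number of iterations of `Lower_Bound` from $\mathfrak C_1$ lies between*
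$$\lfloor m/C\rfloor^{\,n-1}\qquad\text{and}\qquad n(m+1)^{n-1}+1$$
*under every tie-breaking rule.*

**Proof:** The lower bound is (2). Every iteration but the last adds a new element of some $\mathfrak B_k$, and $|\mathfrak B_k|\le(m+1)^{n-1}$. ■

Proposition 1 counts only iterations whose error is at least $1/Q$. Stopping at an optimality tolerance below this inverse polynomial therefore does not avoid the bound.

The requirement that $\mathfrak C$ be the same for all keys is necessary. For a known key, $\mathfrak S$ and the $q$ live cuts of depth one give the exact bound at once. Similarly, $\mathfrak S$ and all $q^N$ cuts $(1,p)$ give it for every key. For this last set, (2) holds with equality.

**Warm starts.** When quotes move, it is natural to reuse the constraints found for earlier quotes. Doing so can supply $\mathfrak S$ automatically.

**Proposition 7** *The instances of Proposition 1 can be chosen together with two further arbitrage-free price vectors $c',c''$ such that:*

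*(i) any two of the vectors $c'$, $c''$ and $c^u$, $u\in[q]^N$, differ by at most $1/(nm)$ in each entry;*

*(ii) every $\mathfrak C\subseteq\mathfrak C_0$ that gives the exact bound at both $c'$ and $c''$ contains $\mathfrak S$.*

**Proof:** Consider the following two points of $\mathcal X$, in which $j$ ranges over $[q]$ and unlisted coordinates are zero:
$$X':\ x_{1j}=b_{1j},\ \ g_{ij}=H\ \ (i<N);\qquad\qquad X'':\ x_{2j}=b_{2j},\ \ g_{Nj}=H .$$
Each bound in (3) is tight at one of them at least.

Since $N\ge3$, every cut is strictly satisfied at both points. At $X'$, use $g_{2j}=H$ for $k=1$ and $r_{1j}>2B$ for $k\ge2$. At $X''$, use $g_{Nj}=H$ for $k<N$ and $r_{2j}>2B$ for $k=N$.

Let $\mathfrak S'$ consist of $\mathfrak E$ and the tests of the bounds tight at $X'$. Let $c'$ be generated by the distribution with relative weight $\Lambda$ on each scenario of $\mathfrak E$ and relative weight $1$ on each of these tests. Define $\mathfrak S''$ and $c''$ in the same way. Then $\mathfrak S=\mathfrak S'\cup\mathfrak S''$.

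Each of our price vectors differs from that of the uniform distribution on $\mathfrak E$ by a polynomially bounded amount divided by $\Lambda$. The strikes do not depend on $\Lambda$. A sufficiently large polynomially bounded $\Lambda$ therefore gives (i).

At prices $c'$, the objective is a constant plus a positive combination of the $v(s)$, $s\in\mathfrak S'$. By Lemma 4, the portfolio associated with $(X',0)$ has $v=0$ on $\mathfrak S'$ and $v<0$ on the rest of $\mathfrak C_0$. It thus attains the exact bound.

The tests in $\mathfrak S'$ concern distinct inputs. By Lemma 4, a small change in $(x,g,\nu)$ can therefore produce any sufficiently small prescribed violations on $\mathfrak S'$, while all other scenarios of $\mathfrak C_0$ remain satisfied.

If some $s\in\mathfrak S'$ is missing from $\mathfrak C$, prescribe $v(s)>0$ and $v=0$ on $\mathfrak S'\setminus\{s\}$. This portfolio is feasible for $\mathrm{LP}(\mathfrak C,c')$, and its value exceeds the exact bound. Hence $\mathfrak S'\subseteq\mathfrak C$. The same argument applies to $\mathfrak S''$. ■

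Combining Propositions 1 and 7 gives a statement in which the original initial set is unrestricted.

**Corollary 8** *In the market of Proposition 7, compute the exact bounds at $c'$ and $c''$ by generating scenarios from $\mathfrak C_0$ in any manner, from any initial set. Retain all the scenarios, and call the resulting set $\mathfrak C$. Then there is an arbitrage-free price vector within $1/(nm)$ of both, in each entry, at which every run of `Lower_Bound` from $\mathfrak C$ takes at least $\lfloor m/C\rfloor^{n-1}-|\mathfrak C\setminus\mathfrak C_1|$ iterations.*

**Nearby prices.** The distributions behind $c^u$ put no mass on the passive strikes. Long runs do not depend on this degeneracy.

The feasible regions of $\mathrm{LP}(\mathfrak C,\cdot)$, for $\mathfrak C\subseteq\mathfrak C_0$, have finitely many normal cones in total, and these cones are closed. Hence, for $c$ close enough to $c^u$, every such cone that contains the objective vector $(1,c)$ also contains $(1,c^u)$. Every optimal solution at $c$ is then optimal at $c^u$, so every completed run at $c$ is also a run at $c^u$. The lower bound on the total number of iterations thus holds on a neighborhood of $c^u$, which includes prices generated by distributions of full support.

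## 4 Conclusion

For at least four assets and sufficiently many calls per asset, the worst-case iteration count of `Lower_Bound` from the full grid is $\Theta(m)^{n-1}$. The polynomial guarantee that [2] obtains through the ellipsoid method therefore does not extend to the implemented algorithm, even with unit weights and all data written in unary. On our instances, enlarging $\mathfrak S$ without knowledge of the final prices only moves the work into the initial program.

The instances are artificial, and they do not conflict with the small iteration counts observed for Black–Scholes prices. Our argument does not cover $n\le3$, or variants that stabilize the restricted program or select constraints by another rule. It also gives no bound for a single cold start from a set that omits part of $\mathfrak S$, such as the small set $\mathfrak C_3$ of [2] used alone. Such sets are covered only through the repricing sequence of Corollary 8.
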